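# The Price of Separating Offline and Online Experimentation: A Covering Characterization of the Probability of Beating a Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning models are often developed in two phases. A shortlist is trained offline, and a generic bandit routine then picks one entry for deployment. We ask how likely the deployed model can be made to beat a baseline, and how much the separation into phases costs. The pool of models is finite. Offline knowledge is an arbitrary collection of priors on a set of models that beat the baseline by a known margin, and performance is otherwise unrestricted.

For Gaussian or Bernoulli feedback with a small enough margin, we determine the logarithm of the optimal failure probability up to universal multiplicative and additive constants. This holds for all offline knowledge, every number of trained models and every online budget. The answer is the value of a covering problem. A two-phase strategy attains it, although the converse allows training and testing to be interleaved freely.

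For Gaussian feedback and worst-case knowledge, we also find the leading constant when first the budget and then the covering complexity grow. The constant is exact for two-phase strategies whose shortlist may be divided into a large fixed number of tiers. In this limit, unrestricted strategies improve the exponent by at most a factor of two, and this factor is attained.

## 1 Introduction

Offline metrics predict deployed performance imperfectly, so developers take several models to an online test. Komiyama et al. (2022a) formalized this practice. They find satisfactory models with constraint active search (Malkomes et al., 2021), choose $K$ diverse ones, and spend $T$ online rounds looking for one that beats the current baseline. Their analysis treats the candidates as i.i.d. It leads to about $\sqrt T$ candidates and a failure probability of roughly $e^{-c\sqrt T}$. They leave the theory of non-i.i.d. selection open.

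Two questions lie behind that analysis. Which property of a shortlist determines the probability of improvement? And what is lost by fixing the shortlist in advance, instead of alternating between offline and online work as Letham & Bakshy (2019) do?

The closest results concern arms drawn i.i.d. from a reservoir. Grossman & Moshkovitz (2020) introduced a test with a moving rejection threshold. Gong & Sellke (2023) proved that, for a fixed fraction of good arms, the optimal failure probability is $\exp(-(c+o(1))T/\log^2T)$ with an explicit $c$. Their converse makes the empirical mean of an arm decline slowly as it is sampled. We use both ideas. In a reservoir, however, the candidates cannot be designed.

For a given finite set of arms, see Hassidim et al. (2020), Katz-Samuels & Jamieson (2020) and Li & Cheung (2026). Zhao et al. (2023) treat $m$ good arms among $n$ under a fixed budget, up to logarithmic factors. For general classes, Hanneke & Wang (2025) and Chen et al. (2024) characterize bandit learnability by a fractional covering number. From this line of work we take the idea of extracting a covering distribution by running a learner on artificial data. The fractional covering number does not determine the fixed-budget failure exponent, even up to a constant (Section 4).

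We characterize that exponent for arbitrary knowledge about where the good models lie, with performance otherwise unrestricted. Suppose a weighted shortlist has $k$ models and places weight $p$ on the good region. Its online difficulty turns out to be

$$\frac1p+\log^2k .$$

Theorem 1 shows that no strategy does better, beyond constants, than to optimize this difficulty against the chance that the shortlist falls short of weight $p$. Theorems 2 and 3 treat Gaussian feedback and worst-case knowledge in the limit of large budgets and large complexity. They give the exact leading constant for tiered two-phase strategies, and show that the worst-case price of this architecture is a factor of two.

## 2 Development strategies for beating a baseline

Let $\mathcal S$ be a finite set of model configurations, of any size. The unknown online performance is $y:\mathcal S\to\mathbb R$. The baseline $y_0$ and a margin $\Delta>0$ are known. Testing $x$ gives an independent reward with mean $y(x)$.

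**Assumption 1.** (Feedback) One of the following holds.

- Rewards are Gaussian with variance $\sigma^2$, and $\Delta\le\sigma$.
- Rewards are Bernoulli, and $\Delta\le\min\{y_0,(1-y_0)/2\}$. In this case we put $\sigma^2=2y_0(1-y_0)$.

We measure the online budget by $N=T\Delta^2/\sigma^2$.

A *strategy* tests one model in each of at most $T$ rounds and then deploys a model $x^{(T)}$. It may be randomized and fully adaptive. On every run it may use at most $K$ distinct models, counting the deployed one. In particular, it may decide what to train next after seeing online results.

The *offline knowledge* is any nonempty collection $\mathcal P$ of distributions of a set $A\subseteq\mathcal S$, called the improvement region. The risk of a strategy is

$$\sup_{\pi\in\mathcal P}\ \mathbb E_{A\sim\pi}\ \sup_{y:\ y\ge y_0+\Delta\text{ on }A}\ \mathbb P_y\big[y(x^{(T)})\le y_0\big].$$

A single $\pi$ can represent a posterior fitted offline. *Worst-case knowledge* is a family $\mathcal F$ of nonempty regions, identified with the collection of its point masses. Let $\delta_*$ be the infimum of the risk over all strategies.

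**Definition 1.** (Two-phase strategy) In a *$J$-tier two-phase strategy*, the offline phase produces $J$ lists, possibly at random, each with at most $T$ entries. Repetitions are allowed, and at most $K$ distinct models appear. Each list is shuffled uniformly. The online routine addresses entries by list and position, is not told the shuffles, and deploys the model at one position. Let $\delta_J$ be the infimum of the risk over these strategies.

The architecture of Komiyama et al. (2022a) has $J=1$. Additional tiers let the offline phase pass on coarse priorities.

### 2.1 Offline development phase

A *$k$-design* is a probability vector $w$ on $\mathcal S$ with at most $k$ nonzero entries. Define the miss probability

$$m(k,p)=\inf\ \sup_{\pi\in\mathcal P}\ \mathbb P\,[w(A)<p],$$

where the infimum is over random $k$-designs $w$ independent of $A\sim\pi$. Rewards play no role in this quantity. Algorithm 1 turns a design into a list. It uses a universal constant $\beta_0$ fixed in Appendix A.

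**Algorithm 1** From a design to a list

1. Draw a $k$-design $w$ and put $M_0=\lfloor N/(16\beta_0)\rfloor$. If $M_0=0$, deploy any model.
2. If $2k\le M_0$, list each model $x$ exactly $\lceil kw_x\rceil$ times.
3. Otherwise, list $M_0$ independent draws from $w$.

### 2.2 Online development phase

Algorithm 2 is a moving-threshold test in the manner of Grossman & Moshkovitz (2020). The number of thresholds depends on the length of the list, which is why short lists help.

**Algorithm 2** Descending-threshold test for a list of $M$ entries

1. Put $L=\lceil\log_2(2M)\rceil$ and $n_j=2^j\lfloor T/(8M)\rfloor$ for $0\le j\le L$.
2. Put $\theta_0=y_0+\frac34\Delta$ and $\theta_j=\theta_{j-1}-\frac\Delta4\big(\frac1L+\frac1{2j^2}\big)$.
3. Take the entries in order. For $j=0,\dots,L$, bring the current entry up to $n_j$ draws. If its empirical mean is at most $\theta_j$, reject it and move to the next entry.
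4. Deploy the first entry that passes every check. If the list or the budget runs out, deploy any entry.

## 3 Theoretical analysis

Logarithms are natural unless marked. The letters $c,C$ denote positive universal constants.

### 3.1 Theoretical analysis of the probability of improvement

Define

$$\Psi=\max\left\{\log\frac1{m(1,1)},\ \ \sup_{k\le K,\ 0<p\le1}\ \min\left\{\log\frac1{m(k,p)},\ \frac{N}{1/p+\log^2k}\right\}\right\}.$$

The first term accounts for deploying a model without testing it.

**Theorem 1.** (Optimal probability of improvement) Under Assumption 1, for all $\mathcal S,\mathcal P,K$ and $T$,

$$c\,\Psi-C\ \le\ \log\frac1{\delta_1}\ \le\ \log\frac1{\delta_*}\ \le\ C\,\Psi+C .$$

See Appendices A and B for the proof.

**Remark 1.** (Strategies contain designs) The converse runs the given strategy on artificial rewards and reads a design off its allocation. In the main case, the rewards of a model deteriorate as it is sampled. A reliable strategy must still give weight to the improvement region, and it must do so with the few models that it samples heavily.

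**Remark 2.** (Scope) Our converses use the freedom of $y$ outside $A$. If $y$ is further restricted, for example to be linear, our performance guarantees remain valid but need not be optimal. We make no claim about the cost of computing the best design.

### 3.2 Theoretical analysis of the price of two phases

In this subsection rewards are Gaussian and the knowledge is a family $\mathcal F$. Fix $\mathcal S,\mathcal F,K,\Delta,\sigma$ and let $T\to\infty$. Write $\underline e_J$ and $\overline e_J$ for the lower and upper limits of $N^{-1}\log(1/\delta_J)$. Define $\underline e_*$ and $\overline e_*$ in the same way from $\delta_*$.

**Definition 2.** (Covering height) The *covering height* $h=h(\mathcal F,K)$ is the least number for which some $K$-design $w$ satisfies

$$\sum_{x\in A}w_x\Big(h-\log\frac1{w_x}\Big)_+^2\ \ge\ 1\qquad\text{for all }A\in\mathcal F. \tag{1}$$

The height is finite exactly when some $K$ models meet every region. The minimum is then attained, by compactness.

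**Theorem 2.** (Leading constant) For every $J\ge1$ and $\eta>0$ there is $h_0=h_0(J,\eta)$ such that, for Gaussian rewards and all $\mathcal S,\mathcal F,K$ with $h_0\le h<\infty$,

$$\frac{1-\eta}{2(1+1/J)^2h^2}\ \le\ \underline e_J\ \le\ \overline e_J\ \le\ \frac{1+\eta}{2h^2},\qquad\qquad \overline e_*\le\frac{1+\eta}{h^2}.$$

See Appendices C and D for the proof.

**Theorem 3.** (The factor two is attained) Let rewards be Gaussian. For every $\eta>0$ and all large integers $\ell$, there are $\mathcal S$ and $\mathcal F$ such that, for every $K\ge\lceil e^\ell\rceil+1$,

$$(1-\eta)\ell\le h<\infty\qquad\text{and}\qquad \underline e_*\ge\frac{1-\eta}{\ell^2}.$$

See Appendix E for the proof.

**Remark 3.** (Price of the architecture) Let $T$, then $h$, and then $J$ tend to infinity. The best two-phase exponent is then $(1+o(1))/(2h^2)$, uniformly over families. The worst-case ratio between the unrestricted and two-phase exponents tends to exactly two. For $J=1$, our results place this ratio only between two and eight.

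The family in Theorem 3 is specially constructed. For families of moderate VC dimension, nothing is lost to first order. Define the fractional covering number $\tau^*$ by

$$1/\tau^*=\max_w\min_{A\in\mathcal F}w(A),$$

where the maximum is over all probability vectors. Let $d$ be the VC dimension of $\mathcal F$.

**Corollary 1.** (Moderate VC dimension) Let rewards be Gaussian. Along any sequence of problems with $\tau^*\to\infty$, $\log d=o(\sqrt{\tau^*})$ and $K\ge Cd(\tau^*)^2\log\tau^*$, both $\underline e_1$ and $\overline e_*$ equal $(1+o(1))/(2\tau^*)$.

See Appendix F for the proof.

### 3.3 Implications for the choice of $K$

Take a family $\mathcal F$ whose regions have no common point. Let $p_k$ be the largest value of $\min_Aw(A)$ over $k$-designs. Then $m(k,p)=0$ for $p\le p_k$, and $m(k,p)\ge1/|\mathcal F|$ otherwise. Consequently

$$\lim_{T\to\infty}\frac{\Psi}{N}=\max_{k\le K}\frac1{1/p_k+\log^2k}.$$

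The failure probability therefore decays exponentially in $T$ exactly when some $K$ models meet every region.

The useful number of models does not grow with $T$. By the approximation theorem quoted in Appendix F, some $k=O(d\tau^*\log(2\tau^*))$ has $p_k\ge1/(2\tau^*)$. Larger values of $k$ improve the limit above by at most a factor of two.

The formula also measures the value of diversity. Suppose $\tau^*\ge2$ and $N\ge2$. Markov's inequality gives $m(k,p)\ge1/2$ for $p\ge2/\tau^*$, so $\Psi\le\log2+2N/\tau^*$. On the other hand, $\lceil N\rceil$ i.i.d. draws from the vector defining $\tau^*$ give a failure exponent of at least $cN/(\tau^*+\log^2N)-C$. For large exponents, a deliberate design thus gains at most a factor $O(1+\log^2N/\tau^*)$ over plentiful i.i.d. candidates. Its main saving is in the number of models trained.

## 4 Worked examples

**Lipschitz performance.** Suppose $y$ is $\kappa$-Lipschitz and its maximum is at least $y_0+2\Delta$, as in Komiyama et al. (2022a). Let $\mathcal F$ consist of the balls of radius $\Delta/\kappa$, and let $\xi$ be the size of a $(\Delta/\kappa)$-net of $\mathcal S$. The uniform design on the net gives $m(\xi,1/\xi)=0$. Hence $K=\xi$ models give failure probability at most $Ce^{-cN/\xi}$.

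**Independent candidates.** Suppose each model lies in $A$ independently with probability $q\le1/2$. Let $K\le|\mathcal S|$ and $N\ge2$. For $k\le K$,

$$m(k,p)\ge(1-q)^k,\qquad m(k,q/2)\le e^{-qk/8},\qquad m(k,p)\ge\tfrac12\ \text{ if }p\ge2q.$$

Take $k=\min\{K,\lceil N\rceil\}$ to bound $\Psi$ from below, and split at $k=\sqrt N$ to bound it from above. This gives

$$1+\Psi\ \asymp\ 1+\min\Big\{qK,\ \frac N{1/q+\log^2N}\Big\}.$$

For fixed $q$ and large $K$, this is the order found by Gong & Sellke (2023).

**Equal volume, unequal difficulty.** Place an even number $n$ of models on a cycle. If the regions are the arcs of $n/2$ models, two opposite models give an exponent of order $N$. If the regions are all sets of $n/2$ models, exponential decay requires $K>n/2$. The exponent is then of order $N/\log^2n$ as $T\to\infty$. Both families have $\tau^*=2$.

## 5 Conclusion

When offline knowledge describes only where the good models may lie, a covering problem determines the optimal failure exponent up to constants. The offline phase should put substantial weight on the improvement region while using few models. Under Gaussian feedback and worst-case knowledge, the covering height gives the exact limiting constant for tiered two-phase strategies. In that limit their worst-case price is two.

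The exact price for a single tier remains open. So does the price when the shortlist is fixed in advance but the online routine sees the identity of every entry. Our strategies also require a known margin.

## A Proof of Theorem 1: achievability

Throughout the appendices we rescale so that $y_0=0$ and $\sigma=1$. Then $\Delta\le1$ and $N=T\Delta^2$. Let $\nu_\mu$ be the reward law with mean $\mu$. Assumption 1 gives two facts.

**(R1)** Let $\theta,\mu'\in[0,\Delta]$. If $\mu\le\mu'\le\theta$, the mean of $n$ draws from $\nu_\mu$ is at least $\theta$ with probability at most $e^{-n(\theta-\mu')^2/2}$. The symmetric bound holds for lower deviations.

**(R2)** For $\mu,\mu'\in[0,\Delta]$, we have $\int(d\nu_\mu/d\nu_{\mu'})\,d\nu_\mu\le e^{4(\mu-\mu')^2}$.

Both are immediate for Gaussian rewards. For Bernoulli rewards, the rescaled variance $v(\mu)$ lies in $[1/4,1]$ on $[0,\Delta]$. Fact (R1) then follows from the Chernoff bound and $\mathrm{KL}(\nu_\theta\|\nu_{\mu'})=\int_{\mu'}^\theta(\theta-s)/v(s)\,ds$. The integral in (R2) equals $1+(\mu-\mu')^2/v(\mu')$.

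Fix $\beta_0\ge1$ such that, for all $\beta\ge\beta_0$,

$$\sum_{j\ge0}e^{-2^j\beta/32}\le e^{-\beta/64},\qquad \sum_{j\ge1}2^je^{-2^j\beta/(1024j^4)}\le1. \tag{2}$$

**Lemma 1.** Suppose $M\le N/(16\beta_0)$ and at least $pM$ entries have mean at least $\Delta$. Then Algorithm 2 fails with probability at most $C\exp(-cN/(1/p+\log^2M))$.

*Proof.* Put $\beta=n_0\Delta^2\ge N/(16M)\ge\beta_0$. We have $T/8\le n_L\le T/2$, and all thresholds lie in $[\Delta/4,3\Delta/4]$.

Imagine that every entry is tested to completion, independently. Let $Z_i$ be the number of draws of entry $i$ if it is rejected, and zero otherwise. If $\sum_iZ_i\le T/2$, the budget suffices to reach and accept the first passing entry. Failure therefore requires one of three events.

*An entry with mean at most zero passes.* By (R1) at the last check, this has probability at most $Me^{-N/256}\le Ce^{-N/512}$.

*Every entry with mean at least $\Delta$ is rejected.* By (R1) and (2), each such entry is rejected with probability at most $e^{-\beta/64}$. The event has probability at most $e^{-pN/1024}$.

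*The sum of the $Z_i$ exceeds $T/2$.* Rejection at check $j\ge1$ requires an empirical mean above $\theta_{j-1}$ followed by one at most $\theta_j$. Compare the true mean with the midpoint of these thresholds and apply (R1). With $\lambda=\Delta^2/(256L^2)$, the probability of this rejection is at most

$$\exp\Big(-\frac{n_{j-1}(\theta_{j-1}-\theta_j)^2}{8}\Big)\le\exp\Big(-\lambda n_j-\frac{2^j\beta}{1024j^4}\Big).$$

Using $e^z-1\le ze^z$ and (2), we get

$$\mathbb Ee^{\lambda Z_i}\le e^{\lambda n_0}+\sum_{j\ge1}\lambda n_je^{-2^j\beta/(1024j^4)}\le e^{2\lambda n_0}.$$

The event thus has probability at most $e^{2\lambda n_0M-\lambda T/2}\le e^{-N/(1024L^2)}$. Adding the three bounds proves the lemma. □

Now fix $k\le K$ and $p$, and run Algorithm 1. We may assume $M_0\ge1$, since otherwise $N\le C$ and the bound below is trivial. The list has length at most $\min\{2k,M_0\}$.

Suppose $w(A)\ge p$. In step 2, at least a fraction $p/2$ of the list lies in $A$. In step 3, the same holds except with probability $e^{-pM_0/8}$. Lemma 1 gives

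$$\delta_1\le m(k,p)+C\exp\Big(-\frac{cN}{1/p+\log^2k}\Big).$$

Deploying without testing gives $\delta_1\le m(1,1)$. This proves the first inequality of Theorem 1. The second holds because two-phase strategies are strategies. □

## B Proof of Theorem 1: converse

A *simulation* runs a strategy on artificial rewards. The reward in round $t$ has law $\nu_{\mu_t}$, where $\mu_t$ is determined by the past and by the strategy's internal randomness. Let $\mathbb Q$ be the law of the run, and let $x_t$ be the model tested in round $t$. Put

$$V_y=\sum_t(\mu_t-y(x_t))^2 .$$

**Lemma 2.** Suppose $y$ and all $\mu_t$ take values in $[0,\Delta]$. If $V_y\le v$ on an event $\mathcal B$, then $\mathbb Q[\mathcal B]^2\le e^{4v}\,\mathbb P_y[\mathcal B]$.

*Proof.* Let $\Lambda=d\mathbb Q/d\mathbb P_y$. Applying (R2) round by round gives $\mathbb E_{\mathbb Q}[\Lambda e^{-4V_y}]\le1$. By Cauchy–Schwarz,

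$$\mathbb Q[\mathcal B]^2\le\mathbb E_{\mathbb Q}[\Lambda\mathbf 1_{\mathcal B}]\ \mathbb E_{\mathbb Q}[\Lambda^{-1}\mathbf 1_{\mathcal B}]\le e^{4v}\,\mathbb P_y[\mathcal B].\qquad\square$$

Take a strategy with risk at most $e^{-E}$, where $1\le E<\infty$. It suffices to show that $\Psi\ge cE-C$. Fix $\pi\in\mathcal P$. The simulations below depend on neither $\pi$ nor $A$. When $A$ or $y$ is random, we apply Lemma 2 to each value and average by Jensen's inequality.

**Case 1: $E>8N$.** Simulate with all means zero, and take $y=\Delta\mathbf 1_A$. Then $V_y\le N$, so

$$\mathbb P[x^{(T)}\notin A]^2\le e^{4N-E}\le e^{-E/2}.$$

Hence $m(1,1)\le e^{-E/4}$ and $\Psi\ge E/4$.

In the remaining cases $E\le8N$. Put $p=E/(64N)\le1/8$ and $L=\lceil4/\sqrt p\rceil\ge12$.

**Case 2: $E\le8^L$.** Use the same simulation and the same $y$. Let $w$ give each model its number of draws divided by $2T$, and give all remaining mass to $x^{(T)}$. If $w(A)<p$, then $x^{(T)}\notin A$ and $V_y\le2pN$. Lemma 2 gives $\mathbb P[w(A)<p]\le e^{-E/4}$.

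Replace $w$ by the empirical distribution of $\lceil E/p\rceil$ independent draws from it. This is a $k$-design for $k=\min\{K,\lceil E/p\rceil\}$. The Chernoff bound gives

$$m(k,p/2)\le e^{-E/4}+e^{-E/8}.$$

Since $\log k\le\log(2\cdot8^L/p)\le C/\sqrt p$, we also have $N/(2/p+\log^2k)\ge cE$. Thus $\Psi\ge cE-C$.

**Case 3: $E>8^L$.** Extend the run by testing $x^{(T)}$ another $T$ times. This does not change the risk. Define

$$\operatorname{lev}(i)=\#\{j\in\{0,\dots,L-1\}:\ i>2^{j-L}T\}.$$

In the simulation, the $i$th draw of every model has mean $\Delta(1-\operatorname{lev}(i)/L)$.

Let $n_x$ be the final number of draws of $x$. Call $x$ *deep* if $n_x>2^{-L}T$. There are at most $k=\min\{K,2^{L+1}\}$ deep models. Let $w$ be proportional to $n_x$ on the deep models and zero elsewhere. It gives $x^{(T)}$ weight at least $1/2$. Therefore $w(A)<p$ implies that $x^{(T)}\notin A$ and that the deep models in $A$ receive at most $2pT$ draws in total.

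We next construct a random $y$, independently of the run. Give the models independent marks $s_x$, with $\mathbb P[s_x=j]=L^{-3}$ for $1\le j\le L$ and $s_x=0$ otherwise. Put

$$y(x)=\Delta\ \text{ on }A,\qquad y(x)=\Delta(1-s_x/L)\ \text{ elsewhere.}$$

Let $\mathcal G$ be the event that both of the following hold:

- $s_x=\operatorname{lev}(n_x)$ for every deep $x$;
- the other models with nonzero marks receive at most $4T/L^2$ draws in total.

Given the run and $A$, these conditions are independent. The second has probability at least $1/2$ by Markov's inequality. So $\mathcal G$ has conditional probability at least

$$\tfrac12L^{-3\cdot2^{L+1}}\ge e^{-E/8},$$

where we used $E>8^L$ and $L\ge12$.

Suppose $\mathcal G$ holds and $w(A)<p$. Then $y(x^{(T)})=0$. For a deep $x\notin A$, at most $2^{1-i}n_x$ draws have level $\operatorname{lev}(n_x)-i$. The contribution of $x$ to $V_y$ is therefore at most

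$$n_x\frac{\Delta^2}{L^2}\sum_{i\ge1}2^{1-i}i^2=\frac{12n_x\Delta^2}{L^2}.$$

Adding the deep models in $A$ and the models that are not deep, we obtain

$$V_y\le\frac{24N}{L^2}+2pN+\frac{4N}{L^2}\le4pN=\frac E{16}.$$

Lemma 2 now gives $\big(e^{-E/8}\,\mathbb P[w(A)<p]\big)^2\le e^{E/4-E}$. Hence $m(k,p)\le e^{-E/4}$. Since $\log^2k\le C/p$, we conclude that $\Psi\ge cE$. □

## C Tools for the leading constant

From now on rewards are Gaussian. In Appendices C–F, terms written $O(1)$ or $T^{O(1)}$ refer to $T\to\infty$ with the problem fixed.

A *bar* is a continuous, piecewise smooth, nonincreasing function $\theta$ that is constant on an initial interval $[0,u_0]$ with $u_0>0$. Define

$$B(u)=u\theta(u),\qquad R(u)=\int_0^u(s\theta'(s))^2ds,\qquad b_i=T\Big(B\big(\tfrac iT\big)-B\big(\tfrac{i-1}T\big)\Big).$$

Differentiating in $u$ verifies that $\int_0^u(B'-\mu)^2=R(u)+u(\theta(u)-\mu)^2$. With $u=n/T$, Jensen's inequality gives

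$$\sum_{i\le n}(b_i-\mu)^2\le T\big[R(u)+u(\theta(u)-\mu)^2\big]. \tag{3}$$

The difference between the two sides is the sum of the variances of $B'$ on the intervals $[(i-1)/T,i/T]$. If $B$ is concave, this is at most the squared total variation of $B'$. It is then $O(1)$, uniformly in $\mu$.

A *trial* with bar $\theta$ and horizon $\varepsilon>u_0$ draws fresh rewards $X_1,X_2,\dots$ from one model. It rejects at the first $n$ with $\lfloor u_0T\rfloor\le n\le\lfloor\varepsilon T\rfloor$ for which the empirical mean is at most $\theta(n/T)$. If there is no such $n$, it accepts. A trial rejected at time $n$ has *length* $u=\max\{u_0,n/T\}$.

**Lemma 3.** Suppose $B$ is concave and $0<\theta(\varepsilon)\le\theta(0)\le\Delta$. Let the model have mean $\mu$.

(a) If $\mu\le0$, the trial accepts with probability at most $\exp(-T\varepsilon\theta(\varepsilon)^2/2+O(1))$.

(b) Rejection at a given time, with length $u$, has probability at most $\exp(-T\gamma/2+O(1))$, where the *cost* $\gamma$ is

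$$\gamma=R(u)+\mathbf 1[\mu\ge\Delta]\,u(\Delta-\theta(u))^2 .$$

Both bounds are uniform in $\mu$.

*Proof.* Part (a) is the Gaussian tail bound at the last check.

For (b), let $n$ be the rejection time. If $\mu<\Delta$ and $n=\lfloor u_0T\rfloor$, then $\gamma=0$ and there is nothing to prove. Otherwise put $n'=n$ if $\mu\ge b_n$, and $n'=n-1$ if $\mu<b_n$. Since $b_n\le\theta(0)\le\Delta$, we have $n'=n$ whenever $\mu\ge\Delta$.

Write $D_i=\sum_{s\le i}(X_s-b_s)$. Summation by parts gives

$$\sum_{i\le n'}(b_i-\mu)(X_i-b_i)=\sum_{i<n'}(b_i-b_{i+1})D_i+(b_{n'}-\mu)D_{n'}.$$

The $b_i$ are nonincreasing, and they are constant up to index $\lfloor u_0T\rfloor$. On rejection at $n$, we have $D_i>0$ for $\lfloor u_0T\rfloor\le i<n$ and $D_n\le0$. So every term on the right is nonnegative. It follows that

$$\sum_{i\le n'}(b_i-\mu)(X_i-\mu)\ge\sum_{i\le n'}(b_i-\mu)^2 .$$

This event has probability at most $\exp(-\frac12\sum_{i\le n'}(b_i-\mu)^2)$. The near-equality in (3) completes the proof. □

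The next lemma lets us choose $y$ after seeing a simulated run. This device is standard in fixed-budget lower bounds; compare Komiyama et al. (2022b). Call $y$ *admissible* if $y\ge\Delta$ on some $A\in\mathcal F$.

**Lemma 4.** Consider simulations of at most $2T$ rounds with means bounded by $O(1)$. Let $\mathcal Y_T$ be a set of $T^{O(1)}$ admissible functions with values in $[0,\Delta]$. Suppose that, with $\mathbb Q$-probability at least $T^{-O(1)}$, some $y\in\mathcal Y_T$ has $y(x^{(T)})=0$ and $V_y\le vT$. Then the risk is at least $\exp(-vT/2-o(T))$.

*Proof.* By pigeonhole, one fixed $y$ has these properties with probability at least $T^{-O(1)}$. Under $\mathbb Q$, the log-likelihood ratio $\log(d\mathbb Q/d\mathbb P_y)$ is $V_y/2$ plus a martingale with conditionally Gaussian increments of bounded variance. The martingale exceeds $T^{2/3}$ with probability at most $\exp(-\Omega(T^{1/3}))$. Remove this event and change measure. □

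## D Proof of Theorem 2

Throughout, $h$ is large in terms of $J$ and $\eta$.

### D.1 A tiered strategy

**Lemma 5.** Let $0<\varepsilon<1/3$. Suppose $J$ fixed lists use at most $K$ models, and their entries carry weights $\omega\in[e^{-H},1)$ that depend only on the list. Suppose the total weight is at most $1+\varepsilon$ and

$$\sum_{\text{entries in }A}\omega\,\big(H-\log(1/\omega)\big)^2\ge1\qquad\text{for all }A\in\mathcal F.$$

Then $\underline e_J\ge(1-3\varepsilon)/\big(2(H+\varepsilon^{-1/2})^2\big)$.

*Proof.* Put $a=\Delta/(H+\varepsilon^{-1/2})$. Cycle through the entries repeatedly, running a fresh trial at each visit. Deploy the first accepted entry, or any entry if the budget runs out. An entry of weight $\omega$ uses horizon $\varepsilon$, initial length $u_0=\varepsilon\omega$, and

$$\theta(u)=a\big(\log(\varepsilon/u)+\varepsilon^{-1/2}\big)\qquad(u\ge u_0).$$

For this bar, $B$ is concave, $R(u)=a^2(u-u_0)$, and $\Delta-\theta(u_0)=a(H-\log(1/\omega))\ge0$.

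There are $O(1)$ trials. By Lemma 3(a), a model with mean at most zero is accepted with probability at most $e^{-a^2T/2+O(1)}$.

Suppose instead that the budget runs out. The rejected trials then have total length $U\ge1-\varepsilon$. Let $U_0\le U$ be the sum of their initial lengths, and let $r$ be the number of completed cycles. Then $U_0\le(r+1)\varepsilon(1+\varepsilon)$, so $r\varepsilon\ge(1-\varepsilon)U_0-\varepsilon$.

The function $u(\Delta-\theta(u))^2$ is nondecreasing. In each completed cycle, the entries in $A$ therefore contribute at least $\varepsilon a^2$ through the second term of their costs. The total cost is at least

$$a^2(U-U_0+r\varepsilon)\ge a^2\big((1-\varepsilon)U-\varepsilon\big)\ge a^2(1-3\varepsilon).$$

Multiply the bounds of Lemma 3(b) over the trials, and sum over the $T^{O(1)}$ sequences of rejection times. □

Let $w$ satisfy (1), and put $\varepsilon=h^{-1/2}$. Models with $w_x\le e^{-h}$ contribute nothing to (1), so we discard them. If $(j-1)h/J\le\log(1/w_x)<jh/J$, place $\lceil w_x/\omega_j\rceil$ copies of $x$ in list $j$, each with weight $\omega_j=\varepsilon e^{-jh/J}$.

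These copies have total weight between $w_x$ and $(1+\varepsilon)w_x$. Moreover,

$$\log(1/\omega_j)\le\log(1/w_x)+h/J+\log(1/\varepsilon).$$

Lemma 5 therefore applies with $H=h+h/J+\log(1/\varepsilon)$. This gives the bound on $\underline e_J$.

### D.2 Converse for all strategies

In this subsection and the next, put

$$\varepsilon=h^{-1/4},\qquad g=h-h^{3/4},\qquad a=\Delta/g,\qquad \theta(u)=a\min\{g,(\log(\varepsilon/u))_+\}.$$

This bar vanishes for $u\ge\varepsilon$, and it satisfies

$$R(u)\le a^2u,\qquad \Delta-\theta(u)\le a\big(g-\log(\varepsilon/u)\big)_+. \tag{4}$$

For a $K$-design $w$, write $r_x=(h-1-\log(1/w_x))_+$. By the minimality of $h$, some $A\in\mathcal F$ satisfies

$$\sum_{x\in A}w_xr_x^2<1. \tag{5}$$

Extend the run by testing $x^{(T)}$ another $\lceil\varepsilon T\rceil$ times. Simulate it with mean $b_i$ on the $i$th draw of every model. Let $u_xT$ be the number of draws of $x$. For large $T$, we have $U=\sum_xu_x\le1+2\varepsilon$.

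Put $w=u/U$ and choose $A$ as in (5). The deployed model has weight at least $\varepsilon/2$, so its term alone would violate (5). Hence $x^{(T)}\notin A$.

Define $y=\Delta$ on $A$ and $y(x)=\theta(u_x)$ elsewhere. Then $y(x^{(T)})=0$. By (4) and $u_x\le2w_x$, we have $\Delta-\theta(u_x)\le ar_x$. Thus (3) gives

$$V_y/T\le a^2U+a^2U\sum_{x\in A}w_xr_x^2\le2a^2(1+2\varepsilon).$$

Only $T^{O(1)}$ functions $y$ can arise. Lemma 4 gives $\overline e_*\le(1+2\varepsilon)/g^2$, as required.

### D.3 Converse for two-phase strategies

The preceding argument may charge a draw twice: once for the decline of the bar, and once for lying in $A$. The shuffles allow us to charge it only once.

**The simulation.** Group the listed models into classes $\mathcal S_c$ according to the set of lists in which they appear. There are at most $2^J$ classes. The *cell* $(j,c)$ consists of the positions of list $j$ that hold a model of class $c$. A nonempty cell holds every model of its class. Let $f_{jc}$ be its vector of model frequencies.

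Condition on the lists and on which positions form each cell. The arrangements within the cells remain independent and uniform. Put

$$k_c=\min\{|\mathcal S_c|,\lceil h^6e^g\rceil\},\qquad u_c=h^5/k_c,\qquad \theta_c(u)=\theta(\max\{u,u_c\}).$$

Fix $Y_c\subseteq\mathcal S_c$ of size $k_c$. If $Y_c\ne\mathcal S_c$, then $u_c\le\varepsilon e^{-g}$, so $\theta_c(0)=\Delta$.

Simulate the draws at each *position* of class $c$ with the means $b_i$ of the bar $\theta_c$. Extend the run by $\lceil\varepsilon T\rceil$ draws at the deployed position. The resulting sequence of positions and rewards is independent of the arrangements within the cells.

The *load* of a position is its number of draws divided by $T$. The total load is $U\le1+2\varepsilon\le2$. Call a position *special* if it is deployed or if its load exceeds $u_c$. Class $c$ has $D_c\le2k_c/h^5+1$ special positions. Let $t_{jc}$ be the total load of the nonspecial positions in cell $(j,c)$, and put $t=\sum t_{jc}$.

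**The region.** Define the $K$-design

$$w=(1-\varepsilon)\sum_{j,c}\frac{t_{jc}}tf_{jc}+\varepsilon\,\bar w,$$

where $\bar w$ is the average over classes of the uniform distribution on $Y_c$. If $t=0$, take $w=\bar w$. Choose $A$ as in (5).

For $x\in Y_c$ we have $w_x\ge\varepsilon2^{-J}/k_c$, and hence $r_x\ge h-\log k_c-\log h$. Since $\log k_c\le g+7\log h$, this and (4) give

$$r_x\ge h^{3/4}/2,\qquad ar_x\ge\Delta-\theta_c(0).$$

Substituting these bounds into (5), we obtain

$$\frac{|A\cap Y_c|}{k_c}\le\frac1h\ \text{ for every }c,\qquad \sum_{j,c}t_{jc}f_{jc}(A)\big(\Delta-\theta_c(0)\big)^2\le\frac{a^2t}{1-\varepsilon}. \tag{6}$$

Classes with $Y_c\ne\mathcal S_c$ contribute zero to the sum.

**The performance function.** Call a class *large* if $k_c\ge h^5/2$. A large class has $D_c\le4k_c/h^5$. Any other class has $u_c>2$, so that $\theta_c\equiv0$ and $D_c\le1$. It also has $Y_c=\mathcal S_c$.

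In each class, assign distinct models of $Y_c\setminus A$ to the special positions, choosing those with the smallest values of $\sum_jf_{jc}(x)$. By (6), enough models are available. In a large class, the assigned models have total frequency at most $JD_c/(k_c/2)\le8J/h^5$ in every cell.

Define $y$ as follows:

- $y=\Delta$ on $A$;
- $y=\theta_c(u)$ on the model assigned to a special position of class $c$ and load $u$;
- $y=\theta_c(0)$ on the remaining models of class $c$;
- $y=0$ on all other models.

These values lie in a fixed set of size $O(T)$, so only $T^{O(1)}$ functions can arise.

**The cost.** With conditional probability at least $T^{-|\mathcal S|}$, every special position holds its assigned model. Condition on this event. The deployed position has load at least $\varepsilon$, so $y(x^{(T)})=0$. By (3), the special positions contribute at most $a^2(U-t)$ to $V_y/T$.

A nonspecial position of load $u$ that holds $x$ contributes $u(y(x)-\theta_c(0))^2$. This vanishes unless $x\in A$ or $x$ is an assigned model of a large class. By (6), a class that meets $A$ and is not large has $k_c\ge h$. Every contributing class therefore has $D_c/k_c\le1/h$.

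Each nonempty cell of class $c$ has at least $k_c$ positions. So in a contributing class, a nonspecial position holds $x$ with probability at most $f_{jc}(x)/(1-1/h)$. By (6), the nonspecial positions have expected contribution at most

$$\frac1{1-1/h}\Big(\frac{a^2t}{1-\varepsilon}+\frac{16J\Delta^2}{h^5}\Big)\le a^2(t+3\varepsilon).$$

By Markov's inequality, their contribution is at most $a^2(t+4\varepsilon)$ with probability at least $\varepsilon/3$. In that case $V_y/T\le a^2(1+6\varepsilon)$.

Lemma 4 gives $\overline e_J\le(1+6\varepsilon)/(2g^2)$. This completes the proof of Theorem 2. □

## E Proof of Theorem 3

The construction forces both of the charges described in Appendix D.3.

**The family.** Put

$$\varepsilon=\ell^{-1/2},\qquad u_0=e^{2-\ell},\qquad u_1=\ell^{-10},\qquad \psi(u)=\ell+\log u.$$

Let $\mathcal S_0$ have $\lceil e^\ell\rceil$ elements. A *profile* is a vector $v\in\mathbb R^{\mathcal S_0}$ with sum in $[\varepsilon,2]$ whose nonzero entries are multiples of $u_0/\ell$ lying in $[u_0,2u_1]$. The set of profiles is finite and nonempty. Write $W_v=\sum_{x:v_x>0}(v_x+u_0)$.

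The pool $\mathcal S$ consists of $\mathcal S_0$ and one further model $z_v$ for each profile $v$. Each $A_0\subseteq\mathcal S_0$ defines a region

$$A=A_0\cup\Big\{z_v:\ \sum_{x\in A_0,\ v_x>0}v_x\psi(v_x)^2<W_v\Big\}. \tag{7}$$

Let $\mathcal F$ consist of these regions. The set $\mathcal S_0$ together with any one $z_v$ meets them all. Hence $h<\infty$ for the stated values of $K$.

**The height.** Put $h'=\ell-6\log\ell$. Take any probability vector $w$ on $\mathcal S$, and now write $r_x=(h'-\log(1/w_x))_+$. Include each $x\in\mathcal S_0$ in $A_0$ independently with probability

$$q_x=\min\{1,(1-1/\ell)/r_x^2\},$$

where $q_x=1$ if $r_x=0$. By Markov's inequality, $\sum_{x\in A_0}w_xr_x^2<1$ with probability at least $1/\ell$.

Fix a profile $v$, and consider $x$ in its support with $w_x\le\ell^3v_x$. Then $r_x\le(\psi(v_x)-3\log\ell)_+$. We claim that

$$q_xv_x\psi(v_x)^2\ge(1+1/\ell)(v_x+u_0).$$

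If $q_x=1$, this follows from $\psi(v_x)\ge2$ and $v_x\ge u_0$. If $q_x<1$, then $3\log\ell<\psi(v_x)\le\ell$. In that case $v_x\ge\ell u_0$, and

$$q_x\psi(v_x)^2\ge(1-1/\ell)\Big(1-\frac{3\log\ell}{\ell}\Big)^{-2}\ge(1+1/\ell)^2 .$$

This proves the claim.

The other points of the support have $v_x<w_x/\ell^3$, so they contribute at most $2\ell^{-3}$ to $W_v$. The sum in (7) therefore has mean at least

$$(1+1/\ell)(W_v-2\ell^{-3})\ge W_v+\ell^{-2}.$$

Also $\sum_{x:v_x>0}(v_x\psi(v_x)^2)^2\le4\ell^{-6}$. Hoeffding's inequality gives $\mathbb P[z_v\in A]\le e^{-\ell^2/2}$.

At most $e^\ell$ models have $r_x>0$, and $e^{\ell-\ell^2/2}<1/\ell$. Some region thus contains no $z_v$ with $r_{z_v}>0$ and satisfies $\sum_{x\in A}w_xr_x^2<1$. Since $w$ was arbitrary, $h\ge h'$.

**The strategy.** Put $g=\ell+10\log\ell+2\varepsilon^{-1/2}$ and $a=\Delta/g$. Run trials on distinct models of $\mathcal S_0$ in a fixed order. Use horizon $\varepsilon$, initial length $u_0$, and the bar

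$$\theta(u)=\Delta-a\psi(u)-a(\log(u/u_1))_+\qquad(u\ge u_0).$$

Here $B$ is concave, $\theta(0)=\Delta-2a$, and $\theta(\varepsilon)\ge2a/\sqrt\varepsilon$. For large $T$, the models of $\mathcal S_0$ cannot run out before the budget does.

Deploy the first accepted model. By Lemma 3(a), accepting a model with mean at most zero has probability at most $e^{-2a^2T+O(1)}$.

Suppose the budget runs out. The rejected trials then have lengths $u_x$ with sum in $[1-\varepsilon,2]$. Call a rejected trial *short* if $u_x<2u_1$, and *long* otherwise. For a short trial, obtain $v_x$ by rounding $u_x$ down to a multiple of $u_0/\ell$, so that $v_x\ge(1-1/\ell)u_x$. Put $v_x=0$ elsewhere. Deploy $z_v$ if $v$ is a profile, and any model otherwise. The strategy uses at most $\lceil e^\ell\rceil+1$ models.

A long trial has cost at least

$$a^2(u_1-u_0)+4a^2(u_x-u_1)\ge2a^2u_x.$$

If $v$ is not a profile, then $\sum_xv_x<\varepsilon$, and the long trials have total length at least $1-3\varepsilon$.

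If $v$ is a profile and the deployment fails, then $z_v\notin A$. By (7), the short trials then have total cost at least

$$a^2\sum_{x:v_x>0}(v_x-u_0)+a^2W_v=2a^2\sum_xv_x.$$

In either case the total cost is at least $2a^2(1-3\varepsilon)$. Apply Lemma 3(b) and sum over the $T^{O(1)}$ sequences of rejection times. This gives $\underline e_*\ge(1-3\varepsilon)/g^2$. Since $g/\ell\to1$, the theorem follows. □

## F Proof of Corollary 1

We use the relative approximation theorem (Li et al., 2001; Har-Peled & Sharir, 2011). Let $\mathcal F$ have VC dimension $d\ge1$, let $w$ be a probability vector, and let $p,\alpha\in(0,1/2]$. Then there is a list of $O(d\log(1/p)/(\alpha^2p))$ points in which every $A\in\mathcal F$ with $w(A)\ge p$ has frequency at least $(1-\alpha)w(A)$. The implied constant is universal.

Apply this to the vector defining $\tau^*$, with $p=1/\tau^*$ and $\alpha=(\tau^*)^{-1/2}$. The list has length $k\le K$, and $\log k=o(\sqrt{\tau^*})$. Give each entry weight $1/k$. Lemma 5 applies with $J=1$, $\varepsilon=\alpha$ and

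$$H=\log k+\sqrt{\tau^*/(1-\alpha)}=(1+o(1))\sqrt{\tau^*}.$$

Hence $\underline e_1\ge(1-o(1))/(2\tau^*)$.

For the converse, simulate any strategy with all means zero, and let $u_xT$ be the number of draws of $x$. Give each $x$ weight $(1-2/\tau^*)u_x$, and give all remaining mass to $x^{(T)}$. Some region $A$ has weight at most $1/\tau^*$. It follows that $x^{(T)}\notin A$ and $\sum_{x\in A}u_x\le1/(\tau^*-2)$.

Lemma 4, applied with $y=\Delta\mathbf 1_A$, gives $\overline e_*\le1/(2(\tau^*-2))$. Since $\underline e_1\le\overline e_*$, the corollary follows. □
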